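\documentclass[12pt]{article}

\usepackage{times}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mean}{\mathfrak{m}}
\newcommand{\Cov}{\mathfrak{C}}
\DeclareMathOperator{\cch}{cch}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Balls in Empirical Convex Sets \\ (An Elementary Proof)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the convex hull of a sample in a finite dimensional reproducing kernel Hilbert space (RKHS) and ask how large a ball it contains around the sample mean. Gr\"unew\"alder answered this question in two theorems, one under a density assumption and one under a covariance assumption, by means of empirical process theory. We derive both theorems from one short lemma that needs only a scalar Chernoff bound and a net of the sphere. We obtain the same radii from smaller samples. As printed, each of the two theorems is false for some values of its parameters. We give counterexamples, recover the printed constants under restrictions that cannot be dropped, and prove versions that hold without restriction. We end with a short classical argument for his third theorem, which concerns slow convergence in infinite dimensions.
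\end{abstract}

\tableofcontents

\section{Introduction}
A large sample can often be replaced by a few weighted points at little cost in accuracy. For kernel methods, the number of points that greedy algorithms need for this depends on a geometric property of the sample. Let $X, X_1,\ldots,X_n$ be i.i.d.\ with law $P$ on $\X$ and let $P_n$ be the empirical measure of $X_1,\ldots,X_n$. Let $k$ be a kernel with $K = \|k\|_\infty<\infty$, feature map $\phi(x) = k(x,\cdot)$ and an RKHS $\cH$ of dimension $d<\infty$. Writing $\ch$ and $\cch$ for the convex hull and its closure, set
\[
\mean = \int \phi \,dP, \quad C = \cch \phi[\X], \quad \mean_n = \frac1n\sum_{i=1}^n \phi(X_i), \quad C_n = \ch\{\phi(X_i) : i\leq n\}.
\]
A ball around $\mean_n$ in $C_n$ makes kernel herding approach $\mean_n$ at rate $1/T$ in $T$ steps \cite{CHEN10}, and the conditional gradient method at a geometric rate \cite{BECK04}. The constants depend on the radius of the ball.

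The main results of Gr\"unew\"alder \cite[Thms.~1 and 2]{GRU22} bound this radius. Each specifies a radius $\delta$ and, for $q \in (0,1)$, a sample size $N$, and makes two claims:
\begin{itemize}
\item[\textit{(i)}] $C$ contains a ball of radius $\delta$ around $\mean$;
\item[\textit{(ii)}] if $n>N$ then, with probability at least $1-q$, $C_n$ contains a ball of radius $\delta/4$ around $\mean_n$.
\end{itemize}
Balls are taken within the affine space that carries the data (Section \ref{sec:prelim}).

The first theorem makes the following \textit{density assumption}: $\X=[0,1]^l$, $k$ is continuous, $\bm 1\in\cH$, $P$ has a density that is at least $c>0$ on $\X$, and $|h(x)-h(y)|\leq L\|h\|\|x-y\|$ for all $h\in\cH$ and $x,y \in \X$. With $\tilde\lambda$ the smallest Mercer eigenvalue of $k$ and $\beta_l$ the volume of the unit ball of $\R^l$, its constants are
\begin{gather*}
\delta_1 = 2\tilde\lambda^{1/2}\wedge\frac{2c\tilde\lambda^{(l+1)/2}\beta_l}{(l+1)L^l}, \\
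N_1 = \biggl(\frac{\sqrt{2\log(6/q)}+96K^{1/2}/\delta_1}{c\beta_l(\delta_1/8L)^l}\biggr)^2\vee\biggl(\frac{4K^{1/2}+3\sqrt{2\log(3/q)}}{\delta_1/4}\biggr)^2.
\end{gather*}
The second theorem uses instead the smallest non-zero eigenvalue $\bar\lambda$ of the centered covariance operator. With $\kappa = K/\bar\lambda$, its constants are
\begin{gather*}
\delta_2 = \frac{\bar\lambda}{2K^{1/2}}, \\
N_2 = \biggl(\frac{8K(\sqrt{2\log(6/q)}+192\kappa)}{\bar\lambda^2}\biggr)^2\vee\biggl(\frac{16K^{1/2}+\sqrt{288\log(2/q)}}{\delta_2}\biggr)^2.
\end{gather*}
The purpose of this paper is to give one elementary proof of both.

\subsection{Working directly with $\mean_n$}
The proofs in \cite{GRU22} place a ball around $\mean$ inside $C_n$ and then move its center to $\mean_n$. The first step smooths indicator functions and applies symmetrization, the contraction principle, a Rademacher complexity bound and a concentration inequality for suprema. The second step needs a further uniform bound, on $\|\mean_n-\mean\|$.

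Both steps can be avoided. In the direction of a unit vector $h$, the set $C_n$ extends beyond $\mean_n$ by
\[
g_n(h) := \max_{i\leq n}\langle h,\phi(X_i)-\mean_n\rangle = \frac1n\sum_{j=1}^n\Bigl(\max_{i\leq n}h(X_i)-h(X_j)\Bigr).
\]
Every summand on the right is non-negative. Hence, for any level $t\in\R$,
\begin{equation}\label{eq:key}
\max_{i\leq n}h(X_i)\geq t \quad\Longrightarrow\quad g_n(h)\geq\frac1n\sum_{j=1}^n(t-h(X_j))_+ .
\end{equation}
So we need one observation to reach the level $t$, and we need an average of non-negative i.i.d.\ variables not to be too small. Each requirement fails with exponentially small probability, and a union bound over finitely many $h$ completes the argument (Lemma \ref{lem:main}). The two theorems correspond to two choices of level: just below $\max h$ under the density assumption, and $Ph$ under the covariance assumption.

\subsection{Recovering the printed constants}
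Neither theorem of \cite{GRU22} is true for all values of its parameters, so we describe precisely what is recovered.

In the first theorem, the Mercer decomposition may refer to any Borel probability measure. We prove claim \textit{(i)} with radius $\delta_1$ whenever $2\tilde\lambda^{1/2}\leq L$. This condition always holds for Lebesgue measure, and a condition of this kind appears in \cite[Sec.~2.4.1]{GRU22} but not in the theorem. Without it claim \textit{(i)} is false in general, and we determine the best radius that can replace $\delta_1$. We prove claim \textit{(ii)}, as printed, in every case in which claim \textit{(i)} is true (Theorem \ref{thm:density}).

For the second theorem we prove both claims for every kernel, with radius $\delta_2$ and a sample size of order $\kappa(D\log(2\kappa)+\log(1/q))$, where $D\leq\kappa$ is the rank of the covariance operator (Theorem \ref{thm:cov}). This sample size is below $N_2$ whenever $\bar\lambda^3\leq K$, in particular for all kernels with $K\leq1$. Some normalization is unavoidable, since multiplying $k$ by a constant changes $N_2$ but not the event in \textit{(ii)}. In fact, the printed claim has counterexamples whenever $\bar\lambda^3/K$ exceeds a certain absolute constant. We do not determine the best such constant. All counterexamples are in Section \ref{sec:examples}.

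The remaining theorem, \cite[Thm.~3]{GRU22}, is an example of slow convergence in infinite dimensions. Section \ref{sec:slow} replaces its construction by a few lines of Fourier analysis.

\subsection{Literature}
Bach, Lacoste-Julien and Obozinski \cite{BACH12} showed that some ball around $\mean$ exists in finite dimensions, and the corresponding observation for $\mean_n$ is in \cite{LAC15}. The quantitative statements are due to Gr\"unew\"alder. We also take three ideas from his analysis of $P$: bounding the oscillation of $h$ through $\tilde\lambda$, integrating a Lipschitz cone, and comparing a variance with the mean of a positive part. They are proved below in the form in which we need them, and no result of \cite{GRU22} is assumed.

Much is known about \textit{deterministic} sets inside random polytopes. Estimating a support function in one direction and then passing to a net is a standard method in that area; see Fresen and Vitale \cite{FRE14}. Nasz\'odi \cite{NAS17} combines the $\varepsilon$-net theorem with a homothety like the one in our proof of Theorem \ref{thm:density}. Mendelson \cite{MEN19} and Gu\'edon et al.\ \cite{GUE19} use the small-ball method, which also starts from a Chernoff bound in a fixed direction. Hayakawa, Lyons and Oberhauser \cite{HAY21} obtain inclusions in terms of Tukey depth, with sample sizes of the same shape as ours, and Hayakawa \cite{HAY26} applies their methods to kernel quadrature. Deducing a ball around the random point $\mean_n$ from such inclusions still requires control of $\mean_n-\mean$. What we add is the use of \eqref{eq:key}, which handles the hull and its random center together.

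The argument of Section \ref{sec:slow} is not new. It is the Fej\'er kernel proof of a power sum inequality that goes back to Cassels; see \cite[Ch.~5]{MON94}. Much more general lower bounds for the quadrature of periodic functions can be found in \cite{KRI23}.

\subsection{Preliminaries}\label{sec:prelim}
We assume that $\X$ is a measurable space and that the functions in $\cH$ are measurable. We write $Pf=\int f\,dP$ and $y_+=y\vee0$. Recall that $h(x)=\langle h,\phi(x)\rangle$, $Ph=\langle h,\mean\rangle$ and $\|\phi(x)\|\leq K^{1/2}$.

\paragraph{The affine space of the data.} Let $\Cov$ be the centered covariance operator, so that $\langle\Cov h,h\rangle=\Var h(X)$, and let $V=(\ker\Cov)^\perp$ and $D=\dim V$. For $h$ in a basis of $\ker\Cov$ we have $\langle h,\phi(X)-\mean\rangle=0$ almost surely. Hence, almost surely, $\phi(X)\in\mean+V$ and $C_n\subset\mean+V=\mean_n+V$. In particular, $C_n$ cannot contain a ball of any larger affine space, and we define
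\[
B(z,r)=\{z+v : v\in V,\ \|v\|\leq r\}.
\]
If $k$ is continuous and $P$ has support $S$, then $\ker\Cov$ consists of the functions that are constant on $S$, and $\mean+V$ is the affine span of $\phi[S]$. This is the space in which the proofs of \cite{GRU22} take place. Under the density assumption it is the affine span of $C$. We assume $D\geq1$, as there is otherwise nothing to prove, and we call the unit vectors of $V$ \textit{directions}.

\paragraph{Balls in convex sets.} For a non-empty closed convex set $A\subset z+V$ and $r > 0$,
\begin{equation}\label{eq:ball}
B(z,r)\subset A \quad\Longleftrightarrow\quad \sup_{a\in A}\langle h,a-z\rangle\geq r \text{ for all directions } h.
\end{equation}
For the forward implication take $a = z+rh$. Conversely, if $z+v\in B(z,r)\setminus A$, then separating $v$ from $A-z$ within $V$ gives a direction $h$ for which the supremum is less than $\langle h,v\rangle\leq r$.

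\paragraph{Mercer eigenvalues.} A Mercer decomposition with respect to a Borel probability measure $\mu$ provides an orthonormal basis $e_1,\ldots,e_d$ of $\cH$ that is also orthogonal in $L^2(\mu)$. Its eigenvalues are the numbers $\int e_i^2\,d\mu>0$. Since $\sum_i e_i^2(x)=k(x,x)$, the smallest eigenvalue $\tilde\lambda$ satisfies
\begin{equation}\label{eq:mercer}
d\tilde\lambda\leq K \quad\text{and}\quad \int h^2\,d\mu\geq\tilde\lambda\|h\|^2 \text{ for all } h\in\cH.
\end{equation}

\section{Finding balls around $\mean$ and $\mean_n$}
We first turn \eqref{eq:key} into a criterion for a ball around $\mean_n$. We then verify the criterion under each of the two assumptions.

\subsection{Passing from one direction to all directions}
For \eqref{eq:key} to be useful, the level $t$ has to be low enough to be reached by the sample and high enough to leave a substantial part of the distribution below it. These are the two hypotheses of the following lemma.

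\begin{lemma}\label{lem:main}
Let $R\geq\sup_{x,y}\|\phi(x)-\phi(y)\|$ and $0<p\leq\delta/R\leq1$. Assume that for every direction $h$ there is a $t\in\R$ with
\[
P(h\geq t)\geq p \quad\text{and}\quad P(t-h)_+\geq3\delta/4.
\]
Then, for $q\in(0,1)$, we have $B(\mean_n,\delta/4)\subset C_n$ with probability at least $1-q$ whenever
\begin{equation}\label{eq:n}
n\geq\frac{11}{p}\Bigl(D\log\frac{17R}{\delta}+\log\frac2q\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
\textbf{(a)} Fix a direction $h$ and its level $t$. The probability that $h(X_i)<t$ for all $i\leq n$ is at most $e^{-np}$. Since $t\leq\sup h$, the variables $Y_i=(t-h(X_i))_+/R$ lie in $[0,1]$. Their mean is at least $a:=3\delta/(4R)\geq3p/4$. By convexity, $e^{-y}\leq1-5y/8$ on $[0,1]$, so Markov's inequality gives
\[
\Pr\Bigl(\sum_{i=1}^nY_i\leq\frac{na}2\Bigr)\leq e^{na/2}\bigl(Ee^{-Y_1}\bigr)^n\leq e^{na/2-5na/8}=e^{-na/8}\leq e^{-np/11}.
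\]
By \eqref{eq:key}, we have $g_n(h)\geq Ra/2=3\delta/8$ outside an event of probability at most $2e^{-np/11}$.

\textbf{(b)} Let $\varepsilon=\delta/(8R)$ and take a maximal set $\mathcal N$ of directions whose pairwise distances exceed $\varepsilon$. Every direction is within $\varepsilon$ of $\mathcal N$. The balls $B(h,\varepsilon/2)$, $h\in\mathcal N$, are disjoint and lie in $B(0,1+\varepsilon/2)$. Comparing volumes gives $|\mathcal N|\leq(1+2/\varepsilon)^D\leq(17R/\delta)^D$. By (a) and \eqref{eq:n}, with probability at least $1-q$ we have $g_n\geq3\delta/8$ on all of $\mathcal N$.

The function $g_n$ is $R$-Lipschitz because $\|\phi(X_i)-\mean_n\|\leq R$. On the same event, therefore, $g_n(h)\geq3\delta/8-R\varepsilon=\delta/4$ for every direction $h$, and \eqref{eq:ball} applies.
\end{proof}

\subsection{Using a lower bound on the density}
A Lipschitz function stays close to its maximum on a small cube, and the density assumption gives this cube a definite mass. We can therefore place the level just below the maximum. The population radius comes from the identity $\max h-Ph=P(\max h-h)$, whose integrand is large near the minimizer of $h$.

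\begin{theorem}\label{thm:density}
Let the density assumption hold and let $\tilde\lambda$ be the smallest eigenvalue of a Mercer decomposition with respect to a Borel probability measure $\mu$.
\begin{itemize}
\item[(i)] $B(\mean,\delta_0)\subset C$, where $\delta_0=c\int_\X(2\tilde\lambda^{1/2}-L\|x\|)_+\,dx$. If $2\tilde\lambda^{1/2}\leq L$, which is always so when $\mu$ is Lebesgue measure, then $\delta_0=\delta_1$.
\item[(ii)] Let $\delta>0$ be any radius with $B(\mean,\delta)\subset C$, let $q \in (0,1)$, and set $R=L\sqrt l$ and $p=c(\delta/4R)^l$. Then $B(\mean_n,\delta/4)\subset C_n$ with probability at least $1-q$ whenever $n$ satisfies \eqref{eq:n}. If $\delta=\delta_1$, then every $n>N_1$ does.
\end{itemize}
\end{theorem}
\begin{proof}
Note that $c\leq1$. Let $h$ be a direction and write $w=2\tilde\lambda^{1/2}$.

\textbf{(a)} Since $\bm 1\in\ker\Cov$ we have $h\perp\bm 1$. By \eqref{eq:mercer},
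\begin{equation}\label{eq:osc}
\int(h-b)^2\,d\mu\geq\tilde\lambda\|h-b\bm 1\|^2\geq\tilde\lambda \quad\text{for all } b\in\R.
\end{equation}
Taking $b=(\max h+\min h)/2$ shows that $\max h-\min h\geq w$. If $z$ minimizes $h$, then $\max h-h(x)\geq(w-L\|x-z\|)_+$ for all $x$, and so
\[
\max h-Ph=P(\max h-h)\geq c\int_\X(w-L\|x-z\|)_+\,dx\geq\delta_0.
\]
For the last inequality, let $U$ be uniform on $\X$. The variables $|U_j-z_j|$ are independent and satisfy $\Pr(|U_j-z_j|\leq u)\geq u$ for $u\in[0,1]$. Hence $\|U-z\|$ is stochastically smaller than $\|U\|$. Now \eqref{eq:ball} gives $B(\mean,\delta_0)\subset C$.

If $w\leq L$, the integral defining $\delta_0$ is $2^{-l}$ times the volume of a cone of height $w$ over a ball of radius $w/L$. Thus $\delta_0=c\beta_lw^{l+1}/((l+1)(2L)^l)$, which is the second term of $\delta_1$. As $\delta_0\leq w$, we get $\delta_0=\delta_1$. If $\mu$ is Lebesgue measure, then \eqref{eq:osc} and the Poincar\'e inequality on the unit cube, $\min_b\int(h-b)^2dx\leq\pi^{-2}\int\|\nabla h\|^2dx$, give $\tilde\lambda\leq L^2/\pi^2$ and hence $w\leq L$.

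\textbf{(b)} We verify the hypotheses of Lemma \ref{lem:main}. We have $\|\phi(x)-\phi(y)\|\leq L\|x-y\|\leq R$. Hence $2\delta\leq R$, so $s:=\delta/(4R)\leq1/8$ and $p=cs^l\leq\delta/R$. Let $t=\max h-\delta/4$ and let $z'$ maximize $h$. On the cube $(1-s)z'+s\X\subset\X$ we have $h\geq\max h-sR=t$. Therefore
\[
P(h\geq t)\geq cs^l=p \quad\text{and}\quad P(t-h)_+\geq t-Ph\geq3\delta/4,
\]
where the last step uses $B(\mean,\delta)\subset C$. The lemma applies.

\textbf{(c)} It remains to compare \eqref{eq:n} with $N_1$ when $\delta=\delta_1$. Let $\bar p=c\beta_l(\delta/8L)^l=c\beta_l(s\sqrt l/2)^l$. Stirling's bound $\Gamma(x+1)\geq\sqrt{2\pi x}\,(x/e)^x$ gives $\beta_l^2\leq(2\pi e/l)^l/\pi$. Since $\pi es/2<1$,
\[
\bar p^2/p\leq\beta_l^2(sl/4)^l\leq(\pi es/2)^l/\pi\leq es/2,
\]
and so $11/p\leq15s/\bar p^2$. Also $\log(17R/\delta)\leq17/(4s)$, and $D\leq K/\tilde\lambda\leq4K/\delta_1^2$ by \eqref{eq:mercer}. The right side of \eqref{eq:n} is thus at most
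\[
\frac{64D+2\log(2/q)}{\bar p^2}\leq\frac{256K/\delta_1^2+2\log(2/q)}{\bar p^2}<N_1. \qedhere
\]
\end{proof}

\subsection{Using the spectrum of the covariance operator}
When only the variance is known, we place the level at the mean. The positive and negative parts of $h-Ph$ have the same integral, so a single estimate yields both hypotheses of the lemma and the ball around $\mean$. No topology on $\X$ is needed.

\begin{theorem}\label{thm:cov}
Let $\bar\lambda$ be the smallest non-zero eigenvalue of $\Cov$, $\kappa=K/\bar\lambda$ and $\delta_2=\bar\lambda/(2K^{1/2})$.
\begin{itemize}
\item[(i)] $B(\mean,\delta_2)\subset\cch\phi[S]\subset C$ for every measurable set $S$ with $P(S)=1$.
\item[(ii)] For $q \in (0,1)$, we have $B(\mean_n,\delta_2/4)\subset C_n$ with probability at least $1-q$ whenever
\begin{equation}\label{eq:ncov}
n\geq44\kappa\bigl(D\log(68\kappa)+\log(2/q)\bigr).
\end{equation}
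If $\bar\lambda^3\leq K$, in particular if $K\leq1$, then every $n>N_2$ satisfies \eqref{eq:ncov}.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{(a)} Let $h$ be a direction and $t=Ph$. Then $\bar\lambda\leq\Var h(X)=P(h\cdot(h-t))\leq K^{1/2}P|h-t|$, and hence
\[
P(t-h)_+=P(h-t)_+=\tfrac12P|h-t|\geq\delta_2.
\]
Remove a null set from $S$ so that $\phi[S]\subset\mean+V$. Since $\sup_Sh-Ph\geq P(h-t)_+\geq\delta_2$, part \textit{(i)} follows from \eqref{eq:ball}.

With $R=2K^{1/2}$ we have $h-t\leq R$, so $P(h\geq t)\geq P(h-t)_+/R\geq\delta_2/R$. Lemma \ref{lem:main} with $p=\delta_2/R=1/(4\kappa)$ gives the first assertion of \textit{(ii)}.

\textbf{(b)} For the comparison with $N_2$, observe that $D\bar\lambda\leq\tr\Cov=E\|\phi(X)\|^2-\|\mean\|^2\leq K$, that is, $1\leq D\leq\kappa$. The right side of \eqref{eq:ncov} is therefore at most
\begin{equation}\label{eq:compare}
44\kappa\bigl(68\kappa^2+\log(2/q)\bigr)<64\kappa\bigl(\sqrt{2\log(6/q)}+192\kappa\bigr)^2.
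\end{equation}
The first term of $N_2$ is $K/\bar\lambda^3$ times the right side of \eqref{eq:compare}. Finally, if $K\leq1$ then $\bar\lambda^3\leq K^3\leq K$.
\end{proof}

\begin{remark}
The Paley--Zygmund computation in \cite[Sec.~2.2.4]{GRU22} yields the lower bound $\bar\lambda^2/(8K^2)$, which is recorded there as $\bar\lambda^2/(8K)$. With the square restored, the first term of $N_2$ becomes $64\kappa^4(\sqrt{2\log(6/q)}+192\kappa)^2$. By \eqref{eq:compare}, Theorem \ref{thm:cov} implies this corrected statement for every kernel. For fixed $q$ it lowers the sample size from order $\kappa^6$ to order at most $\kappa^2\log(2\kappa)$.
\end{remark}

\section{Examples: Limits of the printed constants}\label{sec:examples}
The proofs above do not depend on this section. Its purpose is to show that the conditions $2\tilde\lambda^{1/2}\leq L$ and $\bar\lambda^3\leq K$, under which we recovered $\delta_1$ and $N_2$, cannot be dropped.

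\subsection{The radius under the density assumption}
The proof of Theorem \ref{thm:density} shows that $w=2\tilde\lambda^{1/2}$ always lies in $(0,L\sqrt l\,]$. Take any $w$ in this range and let
\[
h(x)=w/2-(w-L\|x\|)_+, \qquad k(x,y)=w^2+h(x)h(y).
\]
Then $w\bm 1$ and $h$ form an orthonormal basis of $\cH$. With $P$ equal to Lebesgue measure, the density assumption holds with $c=1$. Let $\mu$ give mass $1/2$ to each of the corners $(0,\ldots,0)$ and $(1,\ldots,1)$. The Mercer eigenvalues are $w^2$ and $\tilde\lambda=w^2/4$, and $\max h-Ph=\delta_0$. So $\delta_0$ cannot be increased. If $w>L$, then the cube cuts off part of the cone and $\delta_0$ is smaller than both terms of $\delta_1$. In that case $B(\mean,\delta_1)\not\subset C$.

The radius $\delta_1$ can also fail for the choice $\mu=P$. Let $h(x)=l^{-1/2}\sum_j(x_j-1/2)$ and $k(x,y)=l+h(x)h(y)$, so that $L=1$. Let $P$ be the average of Lebesgue measure and the uniform law on $\{x \in \X : |h(x)|\geq0.48\sqrt l\}$, so that $c=1/2$. By symmetry $Ph=0$, and hence $\tilde\lambda=Ph^2>l/9$. Since $l\beta_l^{2/l}\to2\pi e>9$, for large $l$ we have $\delta_1=2\tilde\lambda^{1/2}>2\sqrt l/3$. But $C$ is a segment of length $\sqrt l$.

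\subsection{The sample size under the covariance assumption}
Take any $0<\bar\lambda\leq K$ and put $\theta=\bar\lambda/K=1/\kappa$. Let $\X=\{-1,0,1\}$, $k(x,y)=Kxy$ and $P\{1\}=P\{-1\}=\theta/2$. The only eigenvalue of $\Cov$ is $\bar\lambda$. The set $C_n$ is a single point with probability at least
\[
\bigl((1-\theta)\vee(\theta/2)\bigr)^n\geq e^{-2n\theta}.
\]
Here we used $1-\theta\geq e^{-2\theta}$ for $\theta\leq2/3$, and $\theta/2\geq1/3\geq e^{-2\theta}$ otherwise. Claim \textit{(ii)} therefore requires $n\geq(\kappa/2)\log(1/q)$. This shows that the term $\kappa\log(1/q)$ in \eqref{eq:ncov} has the optimal order. On the other hand,
\[
\lim_{q\to0}\frac{N_2}{\kappa\log(1/q)}=\frac{128K}{\bar\lambda^3}\vee\frac{1152}{\bar\lambda}.
\]
If $\bar\lambda^3>2304^2K$, then $\bar\lambda>2304$ because $K\geq\bar\lambda$, and the limit is below $1/2$. For every such pair $(\bar\lambda,K)$, the condition $n>N_2$ is insufficient when $q$ is small.

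\section{Example: A kernel for which compression is slow}\label{sec:slow}
We now allow $\cH$ to be infinite dimensional. Theorem 3 of \cite{GRU22} provides a continuous kernel on $[0,1]$, a measure of full support and an initialization for which the error of kernel herding after $T$ steps is not $O(1/T)$. Its proof follows the algorithm step by step. Since the $T$-th iterate is an average of $T$ feature vectors, it suffices instead to find a kernel for which all such averages are far from $\mean$. The following classical estimate does this, and it covers the conditional gradient method as well.

\begin{theorem}
Let $P$ be Lebesgue measure on $[0,1]$ and $k(x,y)=\sum_{j\geq1}j^{-3/2}\cos(2\pi j(x-y))$. For all points $x_1,\ldots,x_T$ and all weights $a_1,\ldots,a_T\geq0$ that sum to one,
\[
\Bigl\|\sum_{u=1}^Ta_u\phi(x_u)-\mean\Bigr\|\geq\frac13\,T^{-3/4}.
\]
\end{theorem}
\begin{proof}
The series converges uniformly and its terms are positive semi-definite, so $k$ is a continuous kernel. Integrating termwise gives $\mean=0$. With $z_j=\sum_ua_ue^{2\pi\mathrm ijx_u}$, the squared norm in question equals $\sum_{j\geq1}j^{-3/2}|z_j|^2$. The Fej\'er kernel
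\[
F(x)=\sum_{|j|<2T}\Bigl(1-\frac{|j|}{2T}\Bigr)e^{2\pi\mathrm ijx}=\frac1{2T}\Bigl|\sum_{j=0}^{2T-1}e^{2\pi\mathrm ijx}\Bigr|^2
\]
is non-negative and $F(0)=2T$. Hence
\[
2\leq2T\sum_ua_u^2\leq\sum_{u,v}a_ua_vF(x_u-x_v)\leq1+2\sum_{j=1}^{2T-1}|z_j|^2.
\]
The squared norm is therefore at least $(2T)^{-3/2}/2\geq T^{-3/2}/9$.
\end{proof}

\end{document}
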